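# Regret for Expected Improvement *of* the Best-Observed Value and Its Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization with expected improvement (EI) often takes the best-observed value $y^{\max}$ as its incumbent, stops when EI falls below a threshold $\kappa$, and reports $y^{\max}$. Under noise, however, EI is not the expected improvement of $y^{\max}$, because it compares a noise-free value with a noisy one. We study the rule that maximizes the actual expected increase of $y^{\max}$. One might expect it to chase noise at a single point. We prove that it is no-regret under squared exponential and Matérn priors, because the records of the noise act as an exploration schedule. For the exponential kernel on an interval, its Bayesian regret is exactly of order $T/\sqrt{\log T}$. For the squared exponential kernel in any dimension, the regret lies between $T/(\log T)^{1+o(1)}$ and $O(T/\sqrt{\log T})$, and shrinking one variance term reduces it to $O(\sqrt{T\gamma_T})$. Finally, we identify the stopping time. With probability tending to one as $\kappa\to0$, the search stops at the first noise value above an explicit level that does not depend on the objective, the kernel or the dimension.

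## 1. Introduction

Many design and tuning problems require the maximum of a function that can only be measured with noise and at a high cost. Bayesian optimization (BO) models this function $f$ by a Gaussian process (GP) and selects each evaluation with an acquisition function. The most familiar one is the expected improvement $\mathbb E[(f(x)-\xi)^+]$ over an incumbent $\xi$ (Mockus et al., 1978).

Nguyen et al. (2017) advocate the incumbent $\xi=y^{\max}$, which is cheaper than the maximum posterior mean $\mu^{\max}$. They stop once the largest EI is below $\kappa$, output $y^{\max}$, and compare methods by this best-found value. Without noise these choices fit together, since EI is then the expected increase of $y^{\max}$. With noise, that increase is instead
$$\mathbb E\big[(f(x)+\varepsilon-y^{\max})^+\big].$$
We call it the *observed expected improvement* (OEI). Maximizing OEI is the one-step optimal policy for the best-found value, and comparing OEI with $\kappa$ tests whether one more evaluation is worth the price $\kappa$.

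Does this policy optimize $f$, and when does it stop? There is reason for doubt. OEI remains positive at a point whose value is known exactly, so the policy can always gain by drawing fresh noise there.

We show that the noise also forces exploration. As $y^{\max}$ grows, OEI behaves like the posterior mean plus a bonus of order $\sqrt{\log t}$ times the posterior *variance*. This is enough for sublinear regret, but only just. We prove upper and lower bounds, which match up to constants for the exponential kernel on an interval, and we find the limit law of the stopping time. To our knowledge, these are the first such results for OEI, and they give the first unconditional no-regret guarantee for an improvement rule with the noisy incumbent $y^{\max}$.

## 2. Bayesian Optimization

Let $\mathcal X=[0,1]^d$ and $f\sim GP(0,k)$ with $k(x,x)=1$. The kernel is isotropic, and is either Matérn with smoothness $\nu>0$ or squared exponential (SE), for which we set $\nu=\infty$. By the *exponential kernel* we mean $k(x,x')=e^{-|x-x'|/\ell}$ with $d=1$, which has $\nu=1/2$.

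We observe $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$, and $\sigma>0$. Each $x_{t+1}$ is a measurable function of the data $\mathcal D_t$. We write $\mathbb E_t$, $\mu_t$ and $v_t=\sigma_t^2$ for the posterior expectation, mean and variance, and $M_t=\max_{i\le t}y_i$ for the best-observed value. With $f^*=\max f$ and $\Delta(x)=f^*-f(x)$, the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$. Unless stated otherwise, positive constants $c,C$ depend only on $k,d,\sigma$.

We use three standard facts. Bogachev (1998) covers the Gaussian measure theory.

**Information gain.** For any set $J$ of $N$ rounds,
$$\sum_{t\in J}v_{t-1}(x_t)\le C\gamma_N,\tag{1}$$
where $\gamma_N$ is the maximum information gain. This follows from Srinivas et al. (2010), because discarding observations increases variances. We have $\gamma_N=O(\log^{d+1}N)$ for SE and $\gamma_N=O(N^{d/(2\nu+d)})$ for Matérn (Janz et al., 2026, Corollary 7).

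**Posterior norm.** At a bounded stopping time $\rho$, the posterior is Gaussian. Its Cameron–Martin space is the reproducing kernel Hilbert space $\mathcal H_k$ with the norm
$$\|g\|_\rho^2=\|g\|_k^2+\sigma^{-2}\sum_{i\le\rho}g(x_i)^2.\tag{2}$$
In particular, the average of $f$ over $N$ past evaluations has posterior variance at most $\sigma^2/N$.

**Regularity.** For $\beta<\nu$, the norm $\|f\|_{C^\beta}$ has Gaussian tails and $\mathcal H_k$ embeds in $C^\beta$. Put $L=\sqrt{\log T}$. By Jensen's inequality and a union bound, there is $C_1\ge\sigma$ such that, for $1\le t\le T$,
$$G_t=\{\mathbb E_t\|f\|_\infty+|M_t|\le C_1L\}\quad\text{satisfies}\quad\mathbb P(G_t^c)\le T^{-3}.\tag{3}$$

## 3. Expected Improvement of the Best-Observed Value

Let $\phi,\Phi$ be the standard normal density and distribution function. Put $\tau(z)=z\Phi(z)+\phi(z)$ and $\psi(a,q)=\sqrt q\,\tau(a/\sqrt q)$. For $\eta\ge0$, define
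$$\alpha_t(x)=\psi\big(\mu_t(x)-M_t,\ \eta^2+v_t(x)\big).$$
The algorithm starts at a fixed $x_1$ and selects $x_{t+1}\in\arg\max\alpha_t$. The choice $\eta=0$ is the EI of Nguyen et al. (2017). **The choice $\eta=\sigma$ is OEI**, for which $\alpha_t(x_{t+1})=\mathbb E_t[M_{t+1}-M_t]$.

The following lemma expresses the rule as a variance bonus.

**Lemma 1** *Let $\eta>0$ and $x^+=x_{t+1}$. For every $x$ there is $\lambda_x>0$ such that*
$$\mu_t(x)-\mu_t(x^+)\le\tfrac12\lambda_x\big(v_t(x^+)-v_t(x)\big)$$
*and*
$$\frac{M_t-\max\{\mu_t(x),\mu_t(x^+)\}}{\eta^2+\max\{v_t(x),v_t(x^+)\}}\le\lambda_x\le\frac1\eta+\frac{|M_t|+\|\mu_t\|_\infty}{\eta^2}.$$

**Proof** With $w=-a/\sqrt q$, we have $\partial_a\psi=\Phi(-w)$ and $\partial_q\psi=\phi(w)/(2\sqrt q)$. Apply the mean value theorem to $\psi$ in the inequality $\alpha_t(x^+)-\alpha_t(x)\ge0$. This gives the first claim, with $\lambda_x=\phi(w)/(\sqrt q\,\Phi(-w))$ at an intermediate $(a,q)$. The bounds follow from $w\le\phi(w)/\Phi(-w)\le1+|w|$. ∎

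### 3.1. Existing Convergence Analysis

Bull (2011) gives rates for noise-free EI. Wang et al. (2026) bound its cumulative regret when a nugget is added to the GP model. Under noise, Wang and de Freitas (2014) and Tran-The et al. (2022) use posterior-mean incumbents and rescale the variance. Takeno et al. (2025) use the maximum of a posterior sample as the incumbent and obtain Bayesian regret $O(\sqrt{T\gamma_T\log T})$.

For $y^{\max}$ and $\eta=0$, Nguyen et al. (2017) state a sublinear bound for $f\in\mathcal H_k$. Their Lemma 7 applies (1) at the unknown maximizer in place of the evaluated points. That inequality fails in general, for example when all evaluations are at one other point, so we do not use it. The closest later result is by Wang et al. (2025), in our Bayesian model. They prove an alternative: EI over $y^{\max}$ either has sublinear regret or has rapidly converging noisy simple regret. None of these analyses covers OEI.

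The largest observation is the objective in max $K$-armed bandits (Cicirello and Smith, 2005; Carpentier and Valko, 2014), and Garnett (2023) cautions against it as a utility for noisy BO. Variance bonuses appear in reward-biased estimation (Hung et al., 2021) and in K-learning (O'Donoghue, 2021), which uses the same moment bound as the first step of Lemma 4. Our lower bounds quantify incomplete learning (Rothschild, 1974) by changes of measure in the spirit of Lai and Robbins (1985).

### 3.2. Stopping Criterion

We keep the threshold rule of Nguyen et al. (2017). The search ends at
$$T_\kappa=\min\{t\ge1:\max_x\alpha_t(x)<\kappa\}$$
and returns the point $x_{\max}$ with the largest observation. For OEI with a known objective, this is the reservation-value rule of search theory (Weitzman, 1979). Section 4 studies the run without stopping, and Section 5 locates $T_\kappa$ in that run.

## 4. Convergence Rate for EI of the Best-Observed Value

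Call a kernel *regular* if it is SE, Matérn with $\nu>2$, or exponential. Our main theorem is the following.

**Theorem 2** *OEI satisfies the following for all sufficiently large $T$.*

*(a) For every SE or Matérn kernel, $\mathbb ER_T\le CT\log\log T/\sqrt{\log T}$. For regular kernels, $\mathbb ER_T\le CT/\sqrt{\log T}$.*

*(b) For the exponential kernel, $\mathbb ER_T\ge cT/\sqrt{\log T}$.*

*(c) If $1<\nu\le\infty$, then $\mathbb ER_T\ge T/(\log T)^p$ for each fixed $p>1+d/(2\nu)$. If $\nu<1$, the same holds for some finite $p$.*

Part (a) is the case $\eta=\sigma$ of a bound for the whole family.

**Theorem 3** *There is $T_0$ such that, for all $T\ge T_0$ and $0<\eta\le\sigma$,*
$$\mathbb ER_T\le C\left(\frac{\omega\,\eta^2T}{L}+\frac{L\gamma_T}{\eta^2}+T^{1/4}\right).$$
*Here $\omega=1$ for regular kernels and $\omega=\log(2+L/\eta^2)$ otherwise. For regular kernels, $\eta^2=L\sqrt{\gamma_T/T}$ therefore gives $\mathbb ER_T=O(\sqrt{T\gamma_T})$.*

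### 4.1. Upper Bound

A variance bonus of order $\sqrt{\log T}$ is too small to serve as a confidence bound. Instead, we compare soft maxima of $f$ at two temperatures. For a finite $\mathcal Z\subset\mathcal X$, put
$$V(\beta)=\sum_{x\in\mathcal Z}e^{-\beta\Delta(x)},\qquad\Gamma_\lambda=\log\frac{V(\lambda/4)}{V(\lambda/2)}\ge0.$$

**Lemma 4** *Let $\lambda>0$ and let $U$ be determined by $\mathcal D_t$. If $\mu_t+\frac\lambda2v_t\le U$ on $\mathcal Z$, then $\mathbb E_tf^*\le U+\frac4\lambda\mathbb E_t\Gamma_\lambda$.*

**Proof** With sums over $\mathcal Z$,
$$\mathbb E_t\log\sum e^{\frac\lambda2(f-U)}\le\log\sum e^{\frac\lambda2(\mu_t-U)+\frac{\lambda^2}8v_t}\le\log\sum e^{\frac\lambda4(\mu_t-U)}\le\mathbb E_t\log\sum e^{\frac\lambda4(f-U)}.$$
The three steps use concavity of the logarithm, the hypothesis, and convexity of log-sum-exp. Substitute $\log\sum e^{\beta(f-U)}=\beta(f^*-U)+\log V(\beta)$ at both ends and rearrange. ∎

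The quantity $\Gamma_\lambda$ does not depend on the policy, so we can bound it under the prior.

**Lemma 5** *For $\lambda\ge2$ there is a grid $\mathcal Z$ with $\mathbb E\Gamma_\lambda\le C\log\lambda$. For regular kernels, there is one with $\mathbb E\Gamma_\lambda\le C$.*

**Proof** Take $\mathcal Z=\{0,h,\dots,1\}^d$. Keeping only the largest term of $V(\lambda/2)$ gives
$$\Gamma_\lambda\le\log V(\lambda/4)+\tfrac\lambda2\min_{\mathcal Z}\Delta.$$
For the first claim, fix $0<\beta<\min\{\nu,1\}$, take $h=1/\lceil\lambda^{1/\beta}\rceil$, and use $V\le|\mathcal Z|$ and Hölder continuity.

For $\nu>2$, take $h=1/\lceil\sqrt\lambda\rceil$. Let $H$ be the supremum of the operator norm of the Hessian, so $\mathbb EH<\infty$. Round a maximizer to the nearest grid point. Only interior coordinates change, and their partial derivatives vanish at the maximizer. Hence $\min_{\mathcal Z}\Delta\le dHh^2/2$.

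For $x\in\mathcal Z$, let $I(x)=\{i:0<x_i<1\}$. Comparing $x$ with its grid neighbours gives
$$\Delta(x)\ge\frac hd\sum_{i\in I(x)}|\partial_if(x)|-\frac{Hh^2}2.$$
At each point, the partial derivatives are independent normals with a fixed positive variance. Therefore
$$\mathbb E\log V(\lambda/4)\le\frac{\lambda h^2\,\mathbb EH}8+\log\sum_{x\in\mathcal Z}\Big(\frac C{\lambda h}\Big)^{|I(x)|}\le C+d\log\Big(2+\frac C{\lambda h^2}\Big)\le C.$$

For the exponential kernel, take $h=1/\lceil\lambda^2\rceil$. By (A1) and (A2) in the appendix, $\mathbb EV(\lambda/4)\le2+C/(\lambda^2h)$ and $\mathbb E\min_{\mathcal Z}\Delta\le C/\lambda$. ∎

**Proof of Theorem 3** The first round, and the rounds $t+1$ for which $G_t$ fails, contribute $O(1)$ in total by (3) and Cauchy–Schwarz. On $G_t$, write $x^+=x_{t+1}$ and note that $\mathbb E_t\Delta(x^+)\le2C_1L$. We distinguish three cases.

*Case 1: $v_t(x^+)>\eta^2$.* Then $\mathbb E_t\Delta(x^+)\le2C_1Lv_t(x^+)/\eta^2$. By (1), these rounds contribute at most $CL\gamma_T/\eta^2$.

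*Case 2: $M_t-\mu_t(x^+)<\sigma L/2$.* Since $\tau(-w)\sim\phi(w)/w^2$ as $w\to\infty$, for large $T$ we have
$$\mathbb E_t[M_{t+1}-M_t]\ge\sigma\tau(-L/2)\ge L^2T^{-1/4}.$$
As $\mathbb E[M_T-M_1]\le CL$, the expected number of these rounds is at most $CT^{1/4}/L$. They contribute at most $CT^{1/4}$.

*Case 3: neither condition holds.* Then $\alpha_t(x)\le\psi(-\sigma L/2,2\eta^2)$ for every $x$. With $A=2C_1/\sigma$, this forces
$$M_t-\mu_t(x)\ge\sigma L/4,\qquad\eta^2+v_t(x)\le2A^2\eta^2.$$
Indeed, put $w=\sigma L/(4\eta)\ge L/4$. If the first inequality failed, then for large $T$
$$\alpha_t(x)>\eta\tau(-w)>\sqrt2\,\eta\,\tau(-\sqrt2w)=\psi(-\sigma L/2,2\eta^2).$$
If the second failed, then $\alpha_t(x)>\psi(-C_1L,2A^2\eta^2)=A\psi(-\sigma L/2,2\eta^2)$.

Thus every $\lambda_x$ in Lemma 1 lies in $[\lambda,C\lambda]$, where $\lambda=\sigma L/(8A^2\eta^2)$ is deterministic and at least $2$ for large $T$. Lemma 4 applies with $U=\mu_t(x^+)+C\lambda v_t(x^+)$ and gives
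$$\mathbb E_t\Delta(x^+)\le C\lambda v_t(x^+)+\tfrac4\lambda\mathbb E_t\Gamma_\lambda.$$
Take expectations and sum, using $\Gamma_\lambda\ge0$, (1) and Lemma 5. ∎

### 4.2. Lower Bound for Rough Kernels

Call a policy *$\Lambda$-greedy* if $\max\mu_t\le\mu_t(x_{t+1})+\Lambda v_t(x_{t+1})$ for $1\le t<T$.

**Proposition 6** *Let $\Lambda\ge1$ and $T\ge C\Lambda^2$. Every $\Lambda$-greedy policy satisfies*

*(i) $\mathbb ER_T\ge cT/\Lambda$ for the exponential kernel;*

*(ii) $\mathbb ER_T\ge cT/\Lambda^C$ for $\nu<1$, in any dimension.*

The proof changes the objective while keeping the data fixed. Let $\rho$ be a bounded stopping time, $S$ an event determined by $(f,\mathcal D_\rho)$, and $b\in\mathcal H_k$ a function determined by $\mathcal D_\rho$. Write $S+b=\{(f+b,\mathcal D_\rho):(f,\mathcal D_\rho)\in S\}$.

**Lemma 7** *If $\|b\|_\rho^2\le A$ on $S$, then $\mathbb P(S+b)\,\mathbb P(S-b)\ge e^{-A}\,\mathbb P(S)^2$.*

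**Proof** The Cameron–Martin formula for the posterior gives
$$\mathbb P(S\pm b)=\mathbb E\big[1_S\exp(\mp\xi_b-\|b\|_\rho^2/2)\big],\tag{4}$$
where $\xi_b$ is the Paley–Wiener functional of $b$ evaluated at $f-\mu_\rho$. Apply Cauchy–Schwarz. ∎

**Proof of Proposition 6** (i) We lower $f$ on a rarely visited cell, show that the policy abandons the centre of this cell, and then place the maximum there.

We will fix an integer $m\ge4$ and then a constant $D\ge8$. Let $n$ be the least multiple of $4m$ with $n\ge\Lambda^2$, and put $\delta=n^{-1/2}$. Partition $[0,1]$ into cells of length $\delta^2$, grouped into windows of $m$ consecutive cells. Fix one of the $n/(2m)$ windows $W\subset[1/4,3/4]$, with midpoint $x_W$. Let $S_0=\{\sup_W\Delta\le\delta\}$. By (A1) and (A3),
$$\mathbb P(\Delta(x_W)\le u)\le Cu^2\quad(u>0),\tag{5}$$
and $\mathbb P(S_0)\ge c_m\delta^2$, where $c_m$ may depend on $m$.

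*Step 1: lowering a cell.* Let $\rho_0$ be the time of the $mn$-th evaluation in $W$, capped at $T$. Let $B$ be the first cell of $W$ with at most $n$ evaluations at time $\rho_0$. Let $B'$ be its central subinterval of length $\delta^2/m$.

Let $b$ be the trapezoid that vanishes outside $B$ and equals $\delta$ on the middle half of $B$. By (2) and (A4), $\|b\|_{\rho_0}^2\le C_0$, where $C_0$ does not depend on $m$. Put $S_1=S_0-Db$. On $S_0+Db$ we have $\Delta(x_W)\le(D+1)\delta$, so Lemma 7 and (5) give
$$\mathbb P(S_1)\ge c_m'D^{-2}e^{-C_0D^2}\delta^2.\tag{6}$$
On $S_1$, put $F=\max(f+Db)$. Then $f\le F$ everywhere, and
$$F-\delta-Db\le f\le F-Db\quad\text{on }W.\tag{7}$$

*Step 2: the centre is abandoned.* Let $\rho$ be the first $t\in[\rho_0,T)$ at which $B'$ already has at least $mn$ evaluations and $x_{t+1}\in B'$. Set $\rho=T$ if there is no such time. In that case $B'$ receives at most $mn$ of the $T$ evaluations.

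Suppose $\rho<T$. For a function $g$, let $Y(g)$ be its average over the first $mn$ evaluations in $W$, minus $g(x_{\rho+1})$. Prior increments of $f$ have variance at most $2|x-x'|/\ell$. Comparing $f(x)$ with an average of $mn$ evaluations therefore gives, for $C_2=\sigma+\sqrt{2/\ell}$,
$$\sigma_\rho\le C_2\delta/\sqrt m\ \text{ on }B',\qquad\sigma_\rho\le C_2\sqrt m\,\delta\ \text{ on }W.$$
The posterior standard deviation $s$ of $Y(f)$ is thus at most $2C_2\delta/\sqrt m$.

Take $m\ge C_2^2$. Greediness and $\Lambda\delta\le1$ give $Y(\mu_\rho)\le\delta$. At most a fraction $1/m$ of the averaged points lie in $B$, so on $S_1$ we have $Y(f)\ge(D-1-D/m)\delta$ by (7). Hence, on $S=S_1\cap\{\rho<T\}$,
$$Z:=\frac{Y(f-\mu_\rho)}s\ge\frac{D\delta}{2s}\ge K:=\frac{D\sqrt m}{4C_2}.$$

A plain Gaussian tail bound would lose the factor $\delta^2$ needed for comparison with (6), so we shift again. The function $g=\operatorname{Cov}_\rho(f(\cdot),Z)$ has $\|g\|_\rho=1$ and is the unique minimizer of $\|\cdot\|_\rho$ subject to $Y(g)=s$. Truncating it at $\pm\sup_W|g|$ preserves $Y$ and, by (2) and (A4), does not increase the norm. By uniqueness and $|g|\le\sigma_\rho$,
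$$\|g\|_\infty=\sup_W|g|\le C_2\sqrt m\,\delta.$$
On $S-Kg$ we therefore have $\Delta(x_W)\le(D+1+Dm/2)\delta\le Dm\delta$. By (4) and (5),
$$e^{K^2/2}\,\mathbb P(S)\le\mathbb E\big[1_Se^{KZ-K^2/2}\big]=\mathbb P(S-Kg)\le CD^2m^2\delta^2.$$
Fix $m$ so that also $m\ge64C_0C_2^2$, which gives $K^2/2\ge2C_0D^2$. Then fix $D$ so large that $\mathbb P(S)$ is at most half the bound in (6). The event $S_2=S_1\cap\{\rho=T\}$ has probability at least $c\delta^2$.

*Step 3: raising the centre.* Let $b'$ be the tent of height $(D+2)\delta$ supported on $B'$. On $S_2$ we have $\|b'\|_T^2\le C$, and on $S_2-b'$ we have $\Delta(x_W)\le(2D+3)\delta$. By Lemma 7 and (5), the event $S_3=S_2+b'$ has probability at least $c\delta^2$.

On $S_3$, (7) shows that every point outside $B'$ has regret at least $\delta$, while $B'$ has at most $mn$ evaluations. All maximizers lie inside $W$, so the events $S_3$ of different windows are disjoint. Summing over the windows gives $\mathbb ER_T\ge c\delta(T-mn)$, which proves (i).

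(ii) We repeat these steps with cruder estimates. Choose $h$ with $1/h$ a multiple of $m$ and $\delta=h^\nu\in[c/\Lambda,1/\Lambda]$, and put $n=\lceil\delta^{-2}\rceil$. Cells are now cubes of side $h$, windows are rows of $m$ cells, and $B'$ has side $hm^{-1/(2\nu)}$.

Increments of $f$ have standard deviation at most $C|x-x'|^\nu$. The space $\mathcal H_k$ is the Sobolev space of order $\nu+d/2$, where a smooth bump rescaled to width $r$ and height $r^\nu$ has bounded norm. With smooth bumps $b,b'$, the constants $C_0,C_2$ therefore exist as before, and we fix $m$ in the same way.

Put $a=C\sqrt{\log(1/h)}\ge1$. By Dudley's modulus of continuity, with probability at least $1/2$ the oscillation of $f$ on every window is at most $a\delta$. Some window thus has $\mathbb P(S_0)\ge h^d/2$, where now $S_0=\{\sup_W\Delta\le a\delta\}$. Let $D$ be a large constant multiple of $a$, and give $b'$ the height $(D+a+1)\delta$. Replace every use of (5) by the trivial bound $1$, which makes the truncation unnecessary. The three steps give
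$$\mathbb P(S_1)\ge\tfrac14h^{2d}e^{-C_0D^2},\qquad\mathbb P(S)\le e^{-2C_0D^2},\qquad\mathbb P(S_3)\ge e^{-CD^2}\mathbb P(S_2)^2\ge h^C.$$
Hence $\mathbb ER_T\ge h^C\delta(T-mn)$. ∎

**Proof of Theorem 2(b), and of (c) for $\nu<1$** Modify OEI to maximize $\mu_t$ whenever $G_t$ fails. By Lemma 1, the modified policy is $CL$-greedy. By (3), it agrees with OEI up to time $T$ except with probability $T^{-2}$, so their expected regrets differ by $O(1)$. Apply Proposition 6. ∎

The incumbent $y^{\max}$ is essential here. Suppose we replace it by $\mu^{\max}$ and keep $\eta=\sigma$. Then $\alpha_t(x_{t+1})\ge\sigma\phi(0)$ and $v_t\le1$ force $\max\mu_t-\mu_t(x_{t+1})\le C$. The proof of Lemma 1 shows that this policy is $C$-greedy, so its regret is linear for every $\nu<1$.

### 4.3. Lower Bound for Smooth Kernels

The SE space contains no locally supported bumps. For $\nu>1$ we use instead a near tie between the opposite vertices $\mathbf0$ and $\mathbf1$ of the cube.

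Put $\theta=f(\mathbf0)-f(\mathbf1)$, and let $\mathbb P^s$ be the law of the run given $\theta=s$. The algorithm's posterior quantities still refer to the original prior. Define $\theta_t=\mathbb E_t\theta$, $I_t=1/\operatorname{Var}_t\theta$ and $Q_t=I_t\theta_t$. Let $N_0,N_1,N'$ count the evaluations up to time $t$ at $\mathbf0$, at $\mathbf1$, and elsewhere.

We have $I_t=\min\{\|g\|_t^2:g(\mathbf0)-g(\mathbf1)=1\}$. Fix $g_0,g_1\in\mathcal H_k$ with values $(1,0)$ and $(0,-1)$ at $(\mathbf0,\mathbf1)$. Keeping only the vertex terms in (2) bounds $I_t$ from below, and testing with convex combinations of $g_0,g_1$ bounds it from above:
$$H_t\le I_t\le H_t+C_3(1+N'),\qquad H_t=\frac{N_0N_1}{\sigma^2(N_0+N_1)},\tag{8}$$
where $0/0=0$.

Given $\mathcal D_t$ and $\theta$, the next observation is $\mathcal N(a_t+b_t\theta,q_t)$ with coefficients determined by $\mathcal D_t$. Bayes' rule gives
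$$I_{t+1}-I_t=b_t^2/q_t,\qquad Q_{t+1}-Q_t=b_t(y_{t+1}-a_t)/q_t.$$
Under $\mathbb P^0$, the increments of $Q$ are thus conditionally $\mathcal N(0,I_{t+1}-I_t)$. Filling in with independent Brownian bridges, we may write $Q_t=\mathcal W(I_t-I_0)$ for a Brownian motion $\mathcal W$. For a bounded stopping time $\rho$, its increments after $I_\rho-I_0$ are independent of $\mathcal D_\rho$.

**Lemma 8** *Let $\nu>1$. For OEI, $\mu_t\to f$ in $C^1$, almost surely under $\mathbb P^0$.*

**Proof** Gaussian conditioning gives
$$\mu_t=\mathbb E^0[f\mid\mathcal D_t]+\hat g_t\,Q_t/\sqrt{I_t},\qquad\hat g_t=\sqrt{I_t}\operatorname{Cov}_t(f(\cdot),\theta),$$
with $\|\hat g_t\|_k\le1$ and $|\hat g_t|\le\sigma_t$. The first term converges in $C^1$ by martingale convergence. Since $I_t\le Ct$, the law of the iterated logarithm gives $Q_t/\sqrt{I_t}=O(\sqrt{\log\log t})$. Hence $\|\mu_t\|_\infty=O(\sqrt{\log\log t})$.

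Almost surely $M_t\sim\sigma\sqrt{2\log t}$, so Lemma 1 yields
$$\|v_t\|_\infty\le v_t(x_{t+1})+O((\log t)^{-1/3}).$$
Variances decrease with time. Averaging over the rounds in $[t/2,t]$ and using (1) gives $\|v_t\|_\infty=O((\log t)^{-1/3})$.

For $1<\beta<\min\{\nu,2\}$, the interpolation inequality $\|g\|_{C^1}\le C\|g\|_\infty^{1-1/\beta}\|g\|_{C^\beta}^{1/\beta}$ now shows that the second term tends to zero in $C^1$. The limit of the first term is $f$, because its mean squared error at $x$ is at most $\mathbb E^0v_t(x)\to0$. ∎

**Proof of Theorem 2(c) for $\nu>1$** Fix $p>1+d/(2\nu)$ and put $n=\lceil(\log T)^p\rceil$. As $p$ is arbitrary, it suffices to prove $\mathbb ER_T\ge cT/n$ for large $T$.

*Step 1: few evaluations leave the two vertices.* Let $F(x)=(\sum_ix_i-d/2)^2$ and
$$\Sigma=\{\max_i\|\partial_if-\partial_iF\|_\infty<d/8\}.$$
We have $\mathbb P^0(\Sigma)>0$, because $F(\mathbf0)=F(\mathbf1)$ and $\mathcal H_k$ is dense in $C^1(\mathcal X)$.

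If $e\in\{\mathbf0,\mathbf1\}$ is nearer to $x$ in the $\ell^1$ norm, then $F(e)-F(x)\ge\frac d2|x-e|_1$. By Lemma 8, on $\Sigma$ we eventually have $\mu_t(e)-\mu_t(x)\ge\frac d4|x-e|_1$ for all $x$. Also $|\sigma_t(x)-\sigma_t(e)|\le C|x-e|_1$, so $v_t(x)-v_t(e)\le C\sigma_t(x)|x-e|_1$.

Lemma 1 now shows that eventually either $x_{t+1}\in\{\mathbf0,\mathbf1\}$ or $v_t(x_{t+1})\ge c/\log t$. By (1), the number $N$ of rounds of the latter kind up to $T$ satisfies $N\le C\gamma_N\log T$. Thus $N'(T)=o(n)$ almost surely on $\Sigma$.

Let $\Sigma_T$ be the event that $N'(T)\le n$, that $C_3(1+N'(T))\le n/(100\sigma^2)$, and that the upper bound in Lemma 1 is at most $CL$ for all $t\le T$. For a suitable $C$, we have shown that $\mathbb P^0(\Sigma\setminus\Sigma_T)\to0$.

*Step 2: one vertex is abandoned.* We claim that
$$\liminf_T\mathbb P^0\big(\Sigma_T\cap\{\min(N_0(T),N_1(T))\le2n\}\big)>0.\tag{9}$$
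Let $\rho$ be the first time that $\min(N_0,N_1)=n$, capped at $T$. If $\rho=T$, the condition on the counts holds. Otherwise, suppose $N_1(\rho)=n\le N_0(\rho)$. The other case follows by reversing signs.

On $\Sigma_T$, (8) gives $I_\rho\le2n/\sigma^2$. Choose $K$ such that $\max_{u\le2n/\sigma^2}|\mathcal W(u)|>K\sqrt n$ has probability at most $\mathbb P^0(\Sigma)/2$. Given $\mathcal D_\rho$ with $|Q_\rho|\le K\sqrt n$, Brownian scaling shows that, with probability at least $c$,
$$\mathcal W(I_\rho-I_0+u)\ge\sqrt n\quad\text{for all }u\in[n/(7\sigma^2),\,3n/\sigma^2].$$
Assume this event and $\Sigma_T$, and consider any $t<T$ with $N_1(t)=2n$. With $N=N_0(\rho)\ge n$,
$$H_t-H_\rho\ge\frac{nN^2}{\sigma^2(N+n)(N+2n)}\ge\frac n{6\sigma^2}.$$
By (8), $I_t-I_\rho\ge n/(7\sigma^2)$ and $I_t\le3n/\sigma^2$. Hence $\theta_t\ge\sigma^2/(3\sqrt n)$. By Lemma 1, selecting $\mathbf1$ would require $\theta_t\le CLv_t(\mathbf1)\le CL\sigma^2/n$. This is impossible for large $T$, since $L=o(\sqrt n)$. So $N_1(T)\le2n$.

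It remains to combine the conditional probability with $\Sigma$. By Lemma 8, $\Sigma$ is determined by the infinite run. Since $\rho\ge n\to\infty$, we have $\mathbb P^0(\Sigma\mid\mathcal D_\rho)\to1_\Sigma$ in $L^1$. The probability in (9) is therefore at least $c\,\mathbb P^0(\Sigma)/2-o(1)$.

*Step 3: breaking the tie.* By (9), for each large $T$ there is a vertex, say $\mathbf0$, such that the event
$$A_T=\{\text{at most }3n\text{ of the }T\text{ evaluations are away from }\mathbf0\}$$
has $\mathbb P^0(A_T)\ge c$. Stop the data at $T$, or just before the $(3n+1)$-th evaluation away from $\mathbf0$ if that comes earlier. The stopped data determine $A_T$.

The law of $f$ under $\mathbb P^s$ is its law under $\mathbb P^0$ shifted by $sb$, where $b=\operatorname{Cov}(f,\theta)/\operatorname{Var}\theta$. The function $b-g_1$ lies in the Cameron–Martin space of the latter law, and $g_1(\mathbf0)=0$. Compare $(f,\text{data})$ under $\mathbb P^0$ with $(f-sg_1,\text{data})$ under $\mathbb P^s$. By the chain rule, the Kullback–Leibler divergence is at most
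$$\frac{s^2}2\|b-g_1\|_k^2+\frac{3ns^2}{2\sigma^2}\|g_1\|_\infty^2\le C\qquad\text{for }|s|\le2/\sqrt n.$$
Data processing gives $\mathbb P^s(A_T)\ge c$ for these $s$.

If $s\in[-2/\sqrt n,-1/\sqrt n]$, then $A_T$ implies $R_T\ge(T-3n)/\sqrt n$. This range of $\theta$ has prior probability at least $c/\sqrt n$. Hence $\mathbb ER_T\ge c(T-3n)/n$. ∎

## 5. The Stopping Time

Let $z=z_\kappa$ solve $\sigma\tau(-z)=\kappa$, and let $\rho_\kappa=\min\{t:\varepsilon_t>\sigma z\}$. This time depends only on the noise.

**Theorem 9** *For OEI with any SE or Matérn kernel, $\mathbb P(T_\kappa=\rho_\kappa)\to1$ as $\kappa\to0$. Consequently,*
$$\frac\kappa\sigma\sqrt{2\log(1/\kappa)}\;T_\kappa\ \longrightarrow\ \mathrm{Exp}(1)\quad\text{in distribution}.$$
*With probability tending to one, $x_{\max}$ is the last point evaluated. Moreover, $\Delta(x_{\max})\to0$ in probability, and $\Delta(x_{\max})=O_{\mathbb P}(1/\sqrt{\log(1/\kappa)})$ for regular kernels.*

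**Proof** The time $\rho=\rho_\kappa$ is geometric with parameter $p=\Phi(-z)\sim\kappa z/\sigma$, and $z\sim\sqrt{2\log(1/\kappa)}$. The limit law therefore follows from the first claim.

Fix a small $\zeta>0$, and put $t_1=\lfloor\zeta/p\rfloor$ and $t_2=\lceil1/(\zeta p)\rceil$. Since $\Phi(-z\mp\zeta/z)/p\to e^{\mp\zeta}$, the conditions
$$t_1<\rho\le t_2,\qquad\max_{s<\rho}\varepsilon_s\le\sigma(z-\zeta/z),\qquad\varepsilon_\rho\ge\sigma(z+\zeta/z)$$
fail with probability $O(\zeta)+o(1)$. We work on this event and let $\zeta\to0$ at the end. Note that $\varepsilon_\rho=\sigma z+o_{\mathbb P}(1)$, and that $\sup_t\|\mu_t\|_\infty\le\sup_t\mathbb E_t\|f\|_\infty<\infty$ almost surely.

*Large noise occurs only at well-known points.* Choose $0<\beta<1/2$ with $\gamma_N=O(N^{1-2\beta})$. Call round $s$ *settled* if $v_{s-1}(x_s)\le p^\beta$. By (1), only $O(p^{\beta-1})$ rounds up to $t_2$ are unsettled. Given the past, each has $\varepsilon_s>\sigma(z-\sqrt z)$ with probability $p^{1-o(1)}$. So, with probability tending to one, all rounds up to $t_2$ with such large noise are settled. Gaussian posterior tails and a union bound also give, with probability tending to one,
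$$|f(x_s)-\mu_t(x_s)|\le p^{\beta/3}\quad\text{for all settled }s\text{ and }s-1\le t\le t_2.$$

*The search does not stop before $\rho$.* Let $s\le t<\rho$. If $\varepsilon_s\le\sigma(z-\sqrt z)$, boundedness of $f$ and $\mu_t$ gives $y_s\le\max\mu_t+\sigma z$ for small $\kappa$. Otherwise $s$ is settled, and the same inequality follows from $p^{\beta/3}\le\sigma\zeta/z$. Hence
$$\max\alpha_t\ge\psi(-\sigma z,\sigma^2)=\kappa\quad\text{for all }t<\rho.\tag{10}$$

*The search stops at $\rho$.* Put $t=\rho-1$. For any $u>0$, Theorem 2(a) shows that, with probability tending to one, at least half of the first $t_1$ rounds have regret at most $u$. Given $f$, these rounds are selected before their noise is drawn, so their successive noise values are independent $\mathcal N(0,\sigma^2)$ variables. Consequently,
$$f^*+\sigma z-o_{\mathbb P}(1)\le M_t\le M_\rho\le f^*+\sigma z+o_{\mathbb P}(1).$$
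Round $\rho$ is settled, so Lemma 1 gives $\|v_t\|_\infty=O_{\mathbb P}(1/z)$. Since $\Phi(-w)/\tau(-w)=w+O(1/w)$, we have, uniformly in $x$ and $\xi\in[M_t,M_\rho]$,
$$-\partial_\xi\log\psi\big(\mu_t(x)-\xi,\ \sigma^2+v_t(x)\big)=z/\sigma+O_{\mathbb P}(1).$$
Raising the incumbent from $M_t$ to $M_\rho$ therefore multiplies all acquisition values by a common factor, up to $1+o_{\mathbb P}(1)$. The point $x_\rho$ maximized $\alpha_t$, and $M_\rho\ge y_\rho$. Thus
$$\begin{aligned}\max_x\psi\big(\mu_t(x)-M_\rho,\ \sigma^2+v_t(x)\big)&\le(1+o_{\mathbb P}(1))\,\psi\big(p^{\beta/3}-\sigma(z+\zeta/z),\ \sigma^2+p^\beta\big)\\&=(e^{-\zeta}+o_{\mathbb P}(1))\,\kappa.\end{aligned}\tag{11}$$
The posterior update at time $\rho$ lowers the variances and moves the means by $O_{\mathbb P}(zp^{\beta/2})$. It raises the left side of (11) by a factor of at most $1+o_{\mathbb P}(1)$. Hence $\max\alpha_\rho<\kappa$ with probability tending to one.

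Comparing (10) and (11) also shows that $M_\rho>M_t$, so $x_{\max}=x_\rho$. Finally, $\varepsilon_s$ is independent of $(f,x_s)$, which gives
$$\mathbb P(\Delta(x_\rho)>u,\ \rho\le t_2)\le p\sum_{s\le t_2}\mathbb P(\Delta(x_s)>u)\le p\,\mathbb ER_{t_2}/u.$$
The claims about $\Delta(x_{\max})$ follow from Theorem 2(a). ∎

## 6. Conclusion

The one-step optimal policy for the best-observed value does optimize the underlying function, because the growth of the noisy incumbent supplies its exploration. It improves on linear regret by only a power of $\log T$, and that power is exactly $1/2$ for the exponential kernel. A smaller variance term gives regret $O(\sqrt{T\gamma_T})$ for regular kernels with the same inexpensive incumbent. The threshold rule returns a near-optimal point, at a time that is asymptotically determined by the noise alone.

We have not determined the exact power of $\log T$ for the other kernels, and our lower bounds omit $\nu=1$. The results assume the GP prior and make no claim about the case $\eta=0$.

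## Appendix A. Estimates for the Exponential Kernel

Here $f$ is a stationary Ornstein–Uhlenbeck process. By Girsanov's theorem, the law of $f-f(0)$ has a density with respect to Brownian motion of variance rate $2/\ell$. At a path $g$, this density is proportional to
$$\int_{\mathbb R}\exp\Big(-\frac{a^2+(a+g(1))^2}4-\frac1{4\ell}\int_0^1(a+g)^2\Big)\,da.$$
It is bounded above, and it is bounded away from zero on $\{\|g\|_\infty\le3\}$. Since $\Delta$ depends only on $f-f(0)$, Brownian estimates transfer to $f$.

The reflection principle, applied independently on the two sides of $x$, gives
$$\mathbb P(\Delta(x)\le u)\le\frac{Cu^2}{\sqrt{x(1-x)}}.\tag{A1}$$
The expected error of the Brownian maximum on a grid of mesh $h$ is $O(\sqrt h)$ (Asmussen et al., 1995). Hence
$$\mathbb E\min_{\mathcal Z}\Delta\le C\sqrt h.\tag{A2}$$

Let $W$ have length $m\delta^2$. Require the Brownian path to oscillate by at most $\delta/2$ on $W$, which has probability at least $c_m$. On each side of $W$, require its displacement from the nearer endpoint to stay in $[-1,\delta/2]$. Each of these two events has probability at least $c\delta$: it suffices to reach $-1/2$ before $\delta/2$ and then stay within $1/2$ of that level for unit time. The three events are independent. Together they imply $\|g\|_\infty\le3$ and $\sup_W\Delta\le\delta$. Therefore, with a new $c_m$,
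$$\mathbb P\big(\sup_W\Delta\le\delta\big)\ge c_m\delta^2.\tag{A3}$$

Finally, $\mathcal H_k=H^1[0,1]$ with the classical norm
$$\|g\|_k^2=\frac\ell2\int_0^1(g')^2+\frac1{2\ell}\int_0^1g^2+\frac{g(0)^2+g(1)^2}2.\tag{A4}$$
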